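# One-speed dynamics do not lead to correlated equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret-based dynamics lead to the Hannan set and to the set of correlated equilibria, but they allow current play to move unboundedly faster than the time-average joint distribution of play. We ask whether this is necessary. We show that no uncoupled rule that is Lipschitz in the joint distribution and in the payoffs leads to the Hannan set from every initial state of every game. If convergence is to be uniform in the initial state, then neither additional memory nor knowledge of the other players' payoffs helps a continuous autonomous dynamic. In $N$-person stag hunts, when the relative speed of play is at most $V$, the smallest long-run regret that can be guaranteed is of order exactly $V^{-2N/(N-1)}$.

*JEL classification:* C7; C6; D8

## 1. Introduction

Hart and Mas-Colell (2003a) study two families of continuous-time dynamics for the time-average joint distribution of play $z$. The first leads to the Hannan set, and the second to the set of correlated equilibria. Each has a singular feature. In the first, the play $q$ is a function of $z$, but its sensitivity to $z$ becomes infinite as the regrets vanish. In the second, $q$ is an additional state variable that adjusts at a constant speed, while $z$ adjusts at speed $1/t$. Our question is whether the same sets can be reached by a continuous dynamic in which $q$ and $z$ move on a single time scale.

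The question bears on a familiar contrast: uncoupled dynamics lead to correlated equilibria but not to Nash equilibria (Hart and Mas-Colell, 2003b). The negative half of this statement is proved for smooth autonomous dynamics, and the positive half for dynamics that are discontinuous or have two speeds. We find that correlated equilibria are also out of reach of smooth autonomous dynamics, even on the larger state space of joint distributions.

The reason is that correlation is of second order. Players who randomize independently create correlation only by moving at the same time, and at a rate equal to the product of their velocities. Near a rest point of a Lipschitz dynamic this product is negligible, so the convexity of the set of correlated equilibria is of no use.

Section 2 contains the model. Section 3 deals with uncoupled rules. It shows that the set of correlated equilibria is unstable in every $2\times2$ coordination game, and that convergence fails on an open set of three-person games, unless the rule already fails by having a rest point that is not an equilibrium. Section 4 allows arbitrary compact memory and drops uncoupledness. It determines the exact order of the regret forced by a bound on the speed in stag hunts; the matching construction is in Appendix A. Section 5 records that any unbounded ratio of speeds restores convergence. Section 6 discusses the assumptions.

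The closest earlier result is that of Viossat (2008), who shows that many evolutionary dynamics may eliminate every action used in a correlated equilibrium. His conclusion is stronger than ours, but it concerns specified families of payoff-improving dynamics on mixed actions. Our rules need not be adaptive in any sense, and they may react to the correlation in past play. Topological obstructions for Nash equilibria appear in Benaïm et al. (2012) and Milionis et al. (2022). They rest on the equilibrium set being a circle, and so do not apply to a convex target. We borrow two devices: combining payoff functions from different games (Hart and Mas-Colell, 2003b), and perturbing a potential game that has a circle of maximizers (Hofbauer and Swinkels, 1996; see Hofbauer and Sigmund, 1998).

## 2. Model

### 2.1. Preliminaries

A game has players $1,\dots,N$, finite action sets $S^i$, and payoff functions $u^i$ on $S=\prod_iS^i$, extended linearly to $\Delta(S)$. The *regrets* at $z\in\Delta(S)$ are $D^i_k(z):=u^i(k,z^{-i})-u^i(z)$. Put
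$$R(z):=\max_{i,k}D^i_k(z),\qquad H:=\{z: R(z)\le 0\}.$$
The *Hannan set* $H$ contains the correlated equilibria. The product distributions in $H$ are exactly the Nash equilibria.

Except in Section 5, each player has two actions, $0$ and $1$. Then $H$ *is* the set of correlated equilibria, so our negative results apply to both sets. We identify a mixed action with the probability of action $1$, and write $\otimes x$ for the product distribution with marginals $x\in[0,1]^N$. The *gain* of player $i$ is
$$g^i(x):=u^i(1,x^{-i})-u^i(0,x^{-i}).$$
Given $z$, the letter $x$ denotes its vector of marginals, and $c:=\|z-\otimes x\|$ measures its correlation. Norms are $l^1$-norms. We have
$$D^i_1(\otimes x)=(1-x^i)g^i(x),\qquad D^i_0(\otimes x)=-x^ig^i(x),\qquad |D^i_k(z)-D^i_k(\otimes x)|\le c\max|g^i|. \tag{2.1}$$

### 2.2. Dynamics

If $q(t)$ is the profile of mixed actions played at time $t\ge1$, the time average obeys $dz/dt=(\otimes q-z)/t$. We use the clock $\tau=\log t$ throughout, so that
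$$\dot z=\otimes q-z. \tag{2.2}$$
Equivalently,
$$z(\tau)=e^{-T}z(\tau-T)+\int_{\tau-T}^{\tau}e^{\sigma-\tau}\,(\otimes q(\sigma))\,d\sigma. \tag{2.3}$$
A solution is *complete* if it is defined for all $\tau\in\mathbb R$. The velocity of the marginals is $v:=\dot x=q-x$, and $\bar v:=\max_i|v^i|$. Differential inequalities for Lipschitz functions of time are meant almost everywhere.

## 3. Uncoupled rules

### 3.1. Rest points

An *uncoupled rule* consists of functions $f^i(z;u^i)\in[0,1]$, continuous in $z$ for each payoff function $u^i$. In a given game it generates (2.2) with $q^i=f^i(z;u^i)$.

Every rest point is a product distribution. We call it *spurious* if it lies outside $H$, that is, if it is not a Nash equilibrium. A rule that always leads to $H$ has no spurious rest point in any game. This property alone determines the direction of motion at product states. Put
$$F^i(x):=f^i(\otimes x;u^i)-x^i.$$

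**Lemma 3.1.** *Assume that the rule has no spurious rest point in any game.*

(i) *If $x$ is not in the relative interior of an edge of $[0,1]^N$, and $x^i$ is not a best reply at $x$, then $F^i(x)\ne0$.*

(ii) *If $g^i$ is affine and takes both signs, then $F^i\ge0$ where $g^i\ge0$, and $F^i\le0$ where $g^i\le0$. In particular, $F^i(x)=0$ whenever $x^i$ is a best reply.*

**Proof.** (i) The number $k$ of players who randomize at $x$ is not $1$. We construct a game $\tilde u$ whose only Nash equilibrium is $x$ (cf. Jordan, 1993). For each player who is pure at $x$, make his action strictly dominant. If $k\ge2$, number the other players $1,\dots,k$, and give them the gains
$$\tilde g^1(y)=x^k-y^k,\qquad \tilde g^j(y)=y^{j-1}-x^{j-1}\quad(2\le j\le k).$$
In an equilibrium $y$, the inequality $y^1>x^1$ would give $y^2=\dots=y^k=1$ and then $y^1=0$. The inequality $y^1<x^1$ is excluded in the same way. So $y^1=x^1$, and indifference gives in turn $y^k=x^k,\dots,y^2=x^2$.

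By Brouwer's theorem the map $y\mapsto(f^j(\otimes y;\tilde u^j))_j$ has a fixed point, which must be $x$. Suppose that $F^i(x)=0$ for the payoff function $u^i$. Then $\otimes x$ is a rest point in the game $(u^i,\tilde u^{-i})$, and so $x^i$ is a best reply.

(ii) By (i), $F^i$ has a constant nonzero sign on the convex set $\{x\in(0,1)^N:g^i(x)>0\}$. The closure of this set is $\{g^i\ge0\}$, and it contains a vertex with $x^i=0$ and $g^i>0$. At that vertex $F^i$ is nonnegative and, by (i), nonzero. The sign is therefore positive. The set $\{g^i\le0\}$ is treated symmetrically. The last assertion follows since $-x^i\le F^i\le1-x^i$. □

### 3.2. Correlation

**Lemma 3.2.** *For $N\le3$, every solution of* (2.2) *satisfies*
$$\dot c\le -c+7\sum_{i<j}|v^iv^j|.$$

**Proof.** Let $w:=z-\otimes x$. Expand $\otimes q=\otimes(x+v)$ multilinearly. The terms of order one add up to the time derivative of $\otimes x$. Hence
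$$\dot w=-w+b, \tag{3.1}$$
where $b$ is the sum of the terms of order at least two. The term corresponding to a set $J$ of players has norm $\prod_{j\in J}2|v^j|$. Finally, $|v^1v^2v^3|\le\frac13\sum_{i<j}|v^iv^j|$ and $4+8/3<7$. □

If $f^i$ is $L$-Lipschitz in $z$, then $|v^i-F^i(x)|\le Lc$. A player can therefore move against the direction given by Lemma 3.1 at speed at most $Lc$. For every $\lambda\ge1$ this yields
$$F^i(x)\ge0\ \Longrightarrow\ \lambda v^i\ge|v^i|-(1+\lambda)Lc, \tag{3.2}$$
and the same bound holds for $-\lambda v^i$ when $F^i(x)\le0$.

### 3.3. Two-person coordination games

Our first result assumes nothing about how the rule depends on the payoffs.

**Theorem 3.3.** *Let $N=2$. Consider an uncoupled rule that is Lipschitz in $z$ for each payoff function, and has no spurious rest point in any game. In every game with two strict Nash equilibria there is $\varepsilon>0$ such that solutions starting arbitrarily close to the completely mixed equilibrium reach $R\ge\varepsilon$, at arbitrarily late times.*

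Thus the set of correlated equilibria is neither Lyapunov stable nor uniformly attracting.

**Proof.** Let $\bar x$ be the completely mixed equilibrium and let $\xi:=x-\bar x$. After relabeling actions, $g^i=a^i\xi^j$ with $a^i>0$, where $j$ is the other player. Let $L\ge1$ be a Lipschitz constant of the rule in this game, and put
$$M:=\max_{i,x}|g^i(x)|,\qquad \gamma:=\tfrac12\min_i a^i(1-\bar x^i),\qquad K:=\max\{3L,\,2M/\gamma\}.$$
By Lemma 3.1, $\otimes\bar x$ is a rest point. We may therefore choose $0<r\le\frac12\min_i(1-\bar x^i)$ so that $14K\bar v\le1$ on
$$B:=\{z: Kc\le\xi^i\le r\ \text{ for } i=1,2\}.$$
On $B$ both $F^i$ are nonnegative. By (3.2) and Lemma 3.2,
$$\frac{d}{d\tau}(\xi^i-Kc)\ge|v^i|-2Lc+Kc-7K|v^1v^2|\ge\tfrac12|v^i|+Lc .$$

Start at the product state with $\xi^1=\xi^2=\delta\in(0,r)$. As long as the solution stays in $B$, both $\xi^i-Kc$ are at least $\delta$. This compact part of $B$ contains no Nash equilibrium and hence no rest point, so $|v^1|+|v^2|+c$ is bounded away from zero there. Consequently some $\xi^j$ reaches $r$ while the solution is still in $B$. At that moment (2.1) gives
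$$D^i_1(z)\ge\gamma r-Mr/K\ge\gamma r/2=:\varepsilon .$$
Since $\otimes\bar x$ is a rest point, that moment tends to infinity as $\delta\to0$. □

### 3.4. Three-person games

An unstable set may still attract every solution in the end. With three players this too is impossible.

Call an uncoupled rule *regular* if every $u^i$ with $g^i\not\equiv0$ has a neighborhood $U$ such that $f^i$ is continuous on $\Delta(S)\times U$, and Lipschitz in $z$ with a constant common to all of $U$. Every rule that is locally Lipschitz in $(z,u^i)$ is regular. The exception for $g^i\equiv0$ admits rules that are invariant to the scale of payoffs.

**Theorem 3.4.** *Let $N=3$. Consider a regular uncoupled rule that has no spurious rest point in any game. There are a nonempty open set of games, a nonempty open set of initial states in $\Delta(S)$, and numbers $\varepsilon,T>0$, such that along each of the corresponding solutions $R(z)>\varepsilon$ somewhere in every time interval of length $T$.*

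**Corollary 3.5.** *No regular uncoupled rule leads to the Hannan set, or to the set of correlated equilibria, from every initial state of every three-person game.*

**Proof of Theorem 3.4.** Three drivers, indexed modulo $3$, each choose one of two roads. In the game $\Gamma_\eta$, where $0\le\eta\le1/2$, driver $i$ pays $(1+\eta)/2$ for sharing a road with $i-1$, and $(1-\eta)/2$ for sharing with $i+1$. The gains are
$$g^i_\eta(x)=1-x^{i-1}-x^{i+1}+\eta\,(x^{i+1}-x^{i-1}).$$
They are affine, take both signs, and are bounded by $1$ in absolute value. All games below lie in a neighborhood of $\Gamma_0$ on which the rule is continuous and has Lipschitz constant $L\ge1$.

An *ordering* at $x$ is a labeling $\ell,m,h$ of the players with $x^\ell\le x^m\le x^h$. Put
$$\alpha:=x^\ell,\qquad \mu:=x^m,\qquad \beta:=1-x^h,\qquad d:=\alpha+\beta .$$
Then
$$g^\ell_0=\beta-\mu,\qquad g^m_0=\beta-\alpha,\qquad g^h_0=1-\mu-\alpha,\qquad |g^i_\eta-g^i_0|\le\eta. \tag{3.3}$$
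The set $X:=\{d=0\}$ is a hexagon made of six edges of the cube. Its points are Nash equilibria of $\Gamma_0$, and hence rest points by Lemma 3.1. Define
$$W:=\max\{\alpha+\beta,\ 3\beta-\mu,\ 3\alpha-(1-\mu)\},\qquad \Lambda:=W+7Lc,\qquad K_r:=\{z:\Lambda\le r\}.$$
Since $d\le W\le3d$, the compact sets $K_r$ shrink to $\{\otimes x:x\in X\}$ as $r\to0$.

We will show that solutions are trapped near the hexagon, and that for small $\eta>0$ they cannot remain in $H$ there. We proceed in five steps.

**Step 1.** *Let $\lambda(x)=\lambda_0+\lambda_ax^a+\lambda_bx^b$, where $a\ne b$, $|\lambda_a|,|\lambda_b|\ge1$ and $|\lambda_a|+|\lambda_b|\le4$. In $\Gamma_\eta$, at almost every time at which $\lambda_ag^a_\eta\le0$, $\lambda_bg^b_\eta\le0$ and $200L\bar v\le1$, we have*
$$\frac{d}{d\tau}(\lambda+7Lc)\le-\tfrac12(|v^a|+|v^b|)-Lc. \tag{3.4}$$

*Proof.* Lemma 3.1 and (3.2) give $\dot\lambda\le-|v^a|-|v^b|+6Lc$. Every pair of players contains $a$ or $b$, so Lemma 3.2 gives $\dot c\le-c+14\bar v(|v^a|+|v^b|)$. Add $7L$ times the second inequality to the first.

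At every point, each of $W$ and $d$ agrees with one of finitely many affine functions. Two Lipschitz functions of time have the same derivative almost everywhere on the set where they agree. So (3.4) may be applied to $W$ and to $d$ piece by piece.

**Step 2.** *There is $r_0>0$ such that, in $\Gamma_0$, $\Lambda$ decreases to $0$ along every solution that starts with $\Lambda<r_0$.*

*Proof.* Choose $r_0<1/2$ so that $200L\bar v\le1$ on $K_{r_0}$. Let $0<W\le r_0$. For each piece of $W$ we check the sign conditions of Step 1, and also that one of its two players is not best replying.

* Suppose $W=\alpha+\beta$, with players $\ell,h$. Then $2\mu\ge\alpha+\mu\ge2\beta$ and $2(1-\mu)\ge\beta+1-\mu\ge2\alpha$, so $g^\ell_0\le0\le g^h_0$. If $h$ is best replying, then $\beta=0$ or $g^h_0=0$. In the first case $\alpha>0$ and $g^\ell_0=-\mu<0$. In the second case $\alpha=1-\mu\ge\beta$, so $\alpha>0$ and $g^\ell_0=d-1<0$. In both cases $\ell$ is not best replying.
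* Suppose $W=3\beta-\mu$, with players $m,h$. Then $2\alpha\le\alpha+\mu\le2\beta$, so $g^m_0\ge0$ and $g^h_0\ge1-2\beta>0$. Since $\beta>0$, player $h$ is not best replying.
* The third piece is obtained from the second by interchanging the roads.

Hence $\Lambda$ is nonincreasing. Suppose its limit $\bar\Lambda$ is positive. The $\omega$-limit set then contains a solution along which $\Lambda\equiv\bar\Lambda$. By (3.4), at almost every time this solution has $c=0$ and $F^a=F^b=0$, although one of $a,b$ is not best replying. By Lemma 3.1(i), $x$ then lies on an edge of the cube, and $W=\bar\Lambda$.

On the six edges outside $X$ we have $W=3\beta$ or $W=3\alpha$, so only six points qualify. By continuity the solution is constant. It is then a spurious rest point, a contradiction.

**Step 3.** *For each $r\in(0,r_0)$ there is an open neighborhood $\mathcal U_r$ of $\Gamma_0$ such that, in every game in $\mathcal U_r$, solutions starting in $K_{r/2}$ stay in $K_r$.*

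*Proof.* By Dini's theorem, the convergence in Step 2 is uniform on $K_{r/2}$. So at some time $T_0>0$ all solutions of $\Gamma_0$ that start in $K_{r/2}$ are in $K_{r/4}$. By continuous dependence on the game, solutions of nearby games that start in $K_{r/2}$ stay in $K_r$ on $[0,T_0]$ and are in $K_{r/2}$ at time $T_0$. Now iterate.

In the next two steps, $C$ denotes constants that depend only on $L$, and $r,\eta>0$ are below a threshold that depends only on the rule. Let $A$ be the union of all complete solutions of $\Gamma_\eta$ that lie in $K_r\cap H$. It is compact by the Arzelà–Ascoli theorem. By (2.1),
$$(1-x^i)g^i_\eta(x)\le c\quad\text{and}\quad -x^ig^i_\eta(x)\le c\qquad\text{on }A. \tag{3.5}$$

**Step 4.** *$c\le C\eta^2$ on $A$.*

*Proof.* Assume that $A$ is nonempty, and let $c^*$ and $d^*$ be the maxima of $c$ and $d$ on $A$.

We first bound the velocities. Any $x$ is at distance $d$ from a point $y\in X$. By (3.3), each player $i$ either best replies at $y$ in $\Gamma_\eta$, or has $|g^i_\eta(y)|\le\eta$. Both slopes of $g^i_\eta$ are at most $-1/2$. So in the latter case, moving $y^{-i}$ toward $(0,0)$ or $(1,1)$ reaches a zero of $g^i_\eta$ within distance $2\eta$. In either case $F^i$ vanishes at a point within $d+2\eta$ of $x$. Therefore
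$$\bar v\le C(d+c+\eta).$$
In particular $200L\bar v\le1$ on $K_r$. Integrating Lemma 3.2 from $-\infty$ gives
$$c^*\le C(d^*+c^*+\eta)^2. \tag{3.6}$$

Next take a point of $A$ at which $d+7Lc$ is maximal. We claim that $d\le4c+\eta$ there.

* Suppose that $g^\ell_\eta<0<g^h_\eta$ for every ordering at this point. The same then holds nearby. By Step 1, the derivative of $d+7Lc$ is at most $-Lc$ during a short interval before the solution arrives at the point. Maximality forces $c=0$. Then (3.5) gives $d=0$.
* Suppose that $g^\ell_\eta\ge0$ for some ordering. Then $\alpha\le\mu\le\beta+\eta$, and so $g^h_\eta\ge1-2\beta-3\eta\ge1/2$. Now (3.5) gives $\beta\le2c$, and thus $d\le4c+\eta$.
* The case $g^h_\eta\le0$ is symmetric.

It follows that $d^*\le\eta+(4+7L)c^*$. Substituting in (3.6) gives $c^*\le C(c^*)^2+C\eta^2$. Since $c^*\le r$ is small, $c^*\le C\eta^2$.

**Step 5.** *$A$ is empty.*

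*Proof.* Suppose that $\mu=1/2$ at a point of $A$. Then $g^\ell_\eta\le-1/4$ and $g^h_\eta\ge1/4$, so (3.5) gives $\alpha,\beta\le4c$. Applying (3.5) to player $m$, we get
$$2c\ge|g^m_\eta|=|\beta-\alpha\pm\eta(1-d)|\ge\eta/2-4c .$$
For small $\eta$ this contradicts Step 4.

Along a complete solution in $A$, therefore, $\mu$ stays on one side of $1/2$. The game is invariant under interchanging the roads and under rotating the players. We may thus assume that $x^1,x^2<1/2$ and $x^3=1-\beta$ at all times. Then $g^3_\eta\ge1/4$, so $\beta\le4c\le C\eta^2$. Consequently
$$g^1_\eta=\beta-x^2-\eta(x^3-x^2)\le C\eta^2-\eta/4<0 .$$

Step 1, applied to $\lambda=x^1+1-x^3$, now gives $\int_0^\infty c\,d\tau<\infty$. So the solution has a limit point in $A$ with $c=0$, which is a Nash equilibrium. The signs of the gains force $x^3=1$ and $x^1=0$ there. But then $g^2_\eta=\eta>0$, whereas $x^2\le1/2$. This is a contradiction.

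To finish the proof, fix $r<r_0$ small enough for Step 5. Then fix $\eta>0$ small enough for Step 5 and such that $\Gamma_\eta\in\mathcal U_r$.

There are $\varepsilon,T>0$ and an open neighborhood of $\Gamma_\eta$ inside $\mathcal U_r$ in which no solution stays in $K_r\cap\{R\le\varepsilon\}$ throughout an interval of length $T$. Otherwise there would be games tending to $\Gamma_\eta$ with solutions on $[-n,n]$ in $K_r\cap\{R\le1/n\}$, and a subsequence would converge to a complete solution in $A$. By Step 3, the theorem holds with these games and the initial states $\{\Lambda<r/2\}$. □

## 4. Dynamics with memory

### 4.1. One-speed systems

Conditional regret dynamics keep $q$ as a state variable alongside $z$. We now allow any compact memory, and let every player know the whole game. In return we ask for convergence that is uniform in the initial state.

For $N\ge2$ and $p\in[-1,2]$, the *stag hunt with cost $p$* has payoffs
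$$u^i(s)=\prod_js^j-p\,s^i,\qquad\text{so that}\qquad g^i(x)=\prod_{j\ne i}x^j-p .$$
Write $R_p$ for its maximal regret. All regrets lie in $[-2,2]$.

A *one-speed system* for these games consists of:

* a nonempty compact metric space $\Omega$;
* semiflows $\phi^p_\tau$ on $\Omega$, jointly continuous in $(p,\tau,\omega)$;
* continuous maps $z:\Omega\to\Delta(S)$ and $q:[-1,2]\times\Omega\to[0,1]^N$, such that (2.2) holds along every trajectory.

The system has *speed at most $V$* if each $q^i$ is $V$-Lipschitz in $\tau$ along every trajectory. On the original clock this says that $|dq^i/dt|\le V/t$.

The compact sets $\phi^p_T(\Omega)$ decrease, as $T\to\infty$, to the *attractor* $A_p$. Every point of $A_p$ lies on a complete trajectory in $A_p$. If $\Omega$ is connected, then so is $A_p$. The *residual regret* is
$$\rho(p):=\lim_{T\to\infty}\max_{\omega\in\Omega}R_p\big(z(\phi^p_T\omega)\big)=\max_{\omega\in A_p}R_p(z(\omega)).$$
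Thus $z$ converges to $H$ uniformly in the initial state if and only if $\rho(p)\le0$.

### 4.2. The residual regret

**Theorem 4.1.** *Let $N\ge2$.*

(i) *Every one-speed system has $\rho(p)>0$ for some $p$.*

*Moreover, there are constants $\gamma_N,C_N>0$ such that for every $V\ge1$:*

(ii) *every system of speed at most $V$ has $\rho(p)\ge\gamma_NV^{-2N/(N-1)}$ for some $p$;*

(iii) *some system of speed at most $V$ has $\rho(p)\le C_NV^{-2N/(N-1)}$ for all $p$.*

**Proof.** Part (iii) is proved in Appendix A. For (i) and (ii) we may assume that $\Omega$ is connected, since each of its components is compact and forward invariant.

For each $\delta\in(0,1]$, uniform continuity gives $\theta(\delta)\in(0,1]$ such that no $q^i$ changes by more than $\delta$ within time $\theta(\delta)$, on any trajectory and for any $p$. When the speed is at most $V$, take $\theta(\delta)=\delta/V$. Define
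$$\theta_1:=\theta\Big(\frac1{4N}\Big),\quad p_0:=\frac{\theta_1}{32N},\quad a:=\Big(\frac{p_0}2\Big)^{1/(N-1)},\quad \theta_2:=\theta\Big(\frac a4\Big),\quad \varepsilon:=\frac{p_0\,a\,\theta_2}{32}.$$
For $\theta(\delta)=\delta/V$ this makes $\varepsilon$ equal to $\gamma_NV^{-2N/(N-1)}$, with $\gamma_N$ depending only on $N$. It therefore suffices to derive a contradiction from the assumption that $\rho(p)<\varepsilon$ for all $p$.

The condition that $R_p<\varepsilon$ on $\phi^p_T(\Omega)$ is open in $p$, and it persists when $T$ increases. By compactness, a single $T$ serves for all $p$. Enlarge it so that $T\ge1$ and $2e^{-T}\le\varepsilon$. Write $Q:=\max_iq^i$ and $P:=\prod_iq^i$.

**Step 1.** *Let $p\ge p_0$ and $\tau\ge T$. If $Q\le a$ on $[\tau-T,\tau]$, or if $p=2$, then $Q(\tau)<a/2$.*

*Proof.* In either case, throughout $[\tau-T,\tau]$ we have
$$D^i_0(\otimes q)=q^i\Big(p-\prod_{j\ne i}q^j\Big)\ge q^ip_0/2 .$$
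If $q^i(\tau)\ge a/2$, then $q^i\ge a/4$ on $[\tau-\theta_2,\tau]$. Since $1-e^{-\theta_2}\ge\theta_2/2$, formula (2.3) gives
$$D^i_0(z(\tau))\ge\frac{p_0}2\cdot\frac a4\cdot\frac{\theta_2}2-2e^{-T}\ge\varepsilon .$$
This contradicts the choice of $T$.

**Step 2.** *$P<1/2$ at some point of $A_{p_0}$.*

*Proof.* Let $I$ be the set of $p\in[p_0,2]$ for which some trajectory has $Q\le a$ at all times $\tau\ge0$. It is closed, by compactness of $\Omega$. It contains $2$, by Step 1.

It is also open in $[p_0,2]$. Indeed, let $p\in I$. By Step 1, the corresponding trajectory has $Q<a/2$ from time $T$ on. Let $\omega$ be its state at time $T$. For $p'$ near $p$, the trajectory of $\phi^{p'}$ from $\omega$ has $Q<a$ on $[0,T]$. By Step 1 again, there is no first time at which $Q=a$. So $p'\in I$.

Hence $p_0\in I$. A limit point of the corresponding trajectory lies in $A_{p_0}$ and has $P\le a^N<1/2$.

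**Step 3.** *If $p\le p_0$, then $P\ne1/2$ on $A_p$.*

*Proof.* Suppose that $P(0)=1/2$ on a complete trajectory in $A_p$. Then $1/4\le P\le3/4$ on $[-\theta_1,0]$. Let $E$ be the event that exactly one player chooses $0$. During this interval its probability under $\otimes q$ is
$$\sum_i(1-q^i)\prod_{j\ne i}q^j\ \ge\ P(1-P)\ \ge\ 3/16 .$$
By (2.3), $z(E)\ge3\theta_1/32=3Np_0$ at time $0$. Thus
$$\sum_iD^i_1(z)=z(E)-p\sum_i(1-x^i)\ge2Np_0 ,$$
and so $R_p\ge2p_0>\varepsilon$, a contradiction.

We can now conclude. For each $p\in[-1,p_0]$, the function $P-1/2$ has a single sign on the connected set $A_p$. It has that sign on $\phi^p_{T'}(\Omega)$ for some $T'$, and hence on $\phi^{p'}_{T'}(\Omega)\supset A_{p'}$ for all $p'$ near $p$. The sign is therefore constant on $[-1,p_0]$, and it is negative by Step 2.

On $A_{-1}$, formula (2.3) then gives $z(1,\dots,1)\le1/2$. Hence
$$\sum_iD^i_1(z)\ge\sum_i(1-x^i)\ge1/2 ,$$
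so $\rho(-1)\ge1/(2N)>\varepsilon$. This is the desired contradiction. □

## 5. Two speeds

Consider now any finite game, with $q^i\in\Delta(S^i)$ written as a row vector. The *conditional regrets* of player $i$ are
$$C_{jk}(z):=\sum_{s^{-i}}z(j,s^{-i})\big[u^i(k,s^{-i})-u^i(j,s^{-i})\big].$$
Let $G$ be the matrix with off-diagonal entries $[C_{jk}(z)]_+$ and zero row sums, and let
$$\dot q^i=\kappa(\tau)\,q^iG. \tag{5.1}$$
The choice $\kappa(\tau)=e^\tau$ is the conditional regret dynamic of Hart and Mas-Colell (2003a) with a quadratic potential. Their argument works however slowly the speeds separate. We include it to show that boundedness of the relative speed cannot be relaxed in our results.

**Proposition 5.1.** *Let $\kappa\ge1$ be continuous, nondecreasing and unbounded. If all players follow* (5.1), *then $z$ converges to the set of correlated equilibria, uniformly in the initial state.*

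**Proof.** All implied constants depend only on the game. For $\pi:=\frac12\sum_{j\ne k}[C_{jk}]_+^2$, differentiation gives
$$\dot\pi=-2\pi+\sum_k(q^iG)_k\,u^i(k,q^{-i}).$$
Fix $\tau\ge1$, and put $\kappa_0:=\kappa(\tau-1)$ and $\lambda:=\kappa_0^{2/5}$. Choose $\tau_0$ with $\int_{\tau_0}^\tau\kappa=\lambda$; then $\tau-\tau_0\le\lambda/\kappa_0\le1$. The matrix $G$ is Lipschitz in time, and its exponentials are stochastic matrices. Variation of constants therefore gives
$$\big\|q^i(\tau)-q^i(\tau_0)e^{\lambda G(\tau)}\big\|\le\int_{\tau_0}^\tau\kappa(\sigma)\|G(\sigma)-G(\tau)\|\,d\sigma=O(\lambda^2/\kappa_0).$$

Proposition B.2 of Hart and Mas-Colell (2003a) states that $\sqrt\lambda\,\|e^{\lambda(B-I)}(B-I)\|$ is bounded by a universal constant, over all stochastic matrices $B$ and all $\lambda\ge1$. We can write $G=K(B-I)$ with $B$ stochastic and $K\ge1$ fixed. Hence
$$\|q^iG\|=O(\lambda^{-1/2}+\lambda^2/\kappa_0)=O(\kappa_0^{-1/5}).$$
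So $\dot\pi\le-2\pi+O(\kappa(\tau-1)^{-1/5})$, and $\pi\to0$ uniformly. □

## 6. Remarks

(a) Smooth no-regret dynamics are consistent with our results. The replicator dynamic has no regret (Hofbauer et al., 2009), but its play moves at a constant speed in $t$, so it has two speeds. Smooth fictitious play with a fixed perturbation has one speed, and it guarantees only small regret (Fudenberg and Levine, 1995).

(b) If $\tau$ is read as real time, then by (2.3) $z$ is the exponentially discounted record of play. Our results then concern players who discount the past at a fixed rate and adjust their play at a bounded speed.

(c) Theorem 4.1 needs continuity in $p$, since players who know the game could simply play an equilibrium. It also needs uniformity in the initial state. To see this, consider the following version of the rule of Smith (1984):
$$f^i=x^i+\frac{(1-x^i)[g^i(x)]_+-x^i[-g^i(x)]_+}{1+\max|g^i|}.$$
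It is regular and uncoupled, and it has no spurious rest points. In a potential game, such as a stag hunt, the potential increases strictly along $x(\tau)$ outside the set of Nash equilibria. So $x$ approaches that set, $v\to0$, and $c\to0$ by (3.1). The same rule shows that the games in Theorem 3.4 cannot in general be taken to be potential games, although they lie arbitrarily close to one.

(d) Two questions remain open. We do not know whether Corollary 3.5 holds for two players with more than two actions. Nor have we excluded a regular rule that has unstable spurious rest points and leads to $H$ from almost every initial state.

## Appendix A. An optimal one-speed system

We prove Theorem 4.1(iii). The players follow a common oscillation between all choosing $0$ and all choosing $1$. The oscillation produces correlation, and takes the place of the mixed equilibrium as the link between the two pure equilibria.

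Put $\delta:=20e^7/V$. If $\delta>1/4$, then constant play suffices once $C_N$ is large enough. Assume therefore that $\delta\le1/4$.

The state is $(z,\psi,y)\in\Delta(S)\times(\mathbb R/4\mathbb Z)\times[-3,3]$. Let $\zeta$ be the triangular wave given by $\zeta(\psi)=1-|\psi|$ for $|\psi|\le2$. Every player chooses action $1$ with probability
$$\bar q:=\min\Big\{1,\ \Big[\tfrac12+\tfrac V2\big(y+\zeta(\psi)\big)\Big]_+\Big\}.$$
The state evolves by (2.2), $\dot\psi=1$ and $\dot y=Y_p(y)$.

To define $Y_p$, choose continuous functions $b^-(p),b^+(p)\in[-1/2,1/2]$ with
$$b^-=\begin{cases}\ \ 1/2,&p\le\delta,\\-1/2,&p\ge2\delta,\end{cases}\qquad\qquad b^+=\begin{cases}\ \ 1/2,&p\le1-2\delta,\\-1/2,&p\ge1-\delta.\end{cases}$$
Let $Y_p=b^-$ on $[-2,-1/2]$ and $Y_p=b^+$ on $[1/2,2]$. Let $Y_p(-3)=\max\{b^-,0\}$ and $Y_p(3)=\min\{b^+,0\}$, and interpolate linearly elsewhere. This defines a one-speed system, with $|\dot{\bar q}|\le3V/4$.

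On each half-period of the wave, $y+\zeta$ is monotone and moves at speed at least $1/2$. For an interval $J\subset(0,1)$, the time spent with $\bar q\in J$ during a half-period is therefore at most $4|J|/V$. Summing over half-periods gives, on every complete trajectory and for every $\tau$,
$$\int_{-\infty}^{\tau}e^\sigma\,\mathbf 1\{\bar q\in J\}\,d\sigma\le\frac{10\,|J|\,e^{\tau}}V. \tag{A.1}$$

It suffices to bound the regrets at time $0$ on a complete trajectory. They are
$$D_0=\int_{-\infty}^0e^\sigma\,\bar q\,(p-\bar q^{N-1})\,d\sigma,\qquad D_1=\int_{-\infty}^0e^\sigma(1-\bar q)(\bar q^{N-1}-p)\,d\sigma .$$

If $p\le\delta$, every complete trajectory has $y\ge2$, so $\bar q\equiv1$. If $p\ge1-\delta$, every complete trajectory has $y\le-2$, so $\bar q\equiv0$. In both cases the play is a Nash equilibrium. For the remaining values of $p$ we bound $D_0$ first.

*Case 1: $\delta\le p\le2\delta$.* The integrand is positive only when $0<\bar q<p^{1/(N-1)}$, and then $\bar q(p-\bar q^{N-1})\le p^{N/(N-1)}$. By (A.1),
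$$D_0\le\frac{10\,(2\delta)^{(N+1)/(N-1)}}V\le C_NV^{-2N/(N-1)}.$$

*Case 2: $2\delta\le p\le1-\delta$.* Here $y$ can cross $[-2,-1/2]$ only downward, and the crossing takes three units of time. If $y<-2$ at all negative times, then $\bar q\equiv0$ and $D_0=0$. Otherwise there is a last time $\tau_1\le0$ at which $y\ge-1/2$. Then $y\ge-1/2$ at all times before $\tau_1$, and $\bar q=0$ at all times in $(\tau_1+3,0]$.

Within $[\tau_1-4,\tau_1]$ we have $\zeta\ge3/4$, and hence $\bar q=1$, for a total time of $1/2$. The expression $\bar q(p-\bar q^{N-1})$ is zero when $\bar q=0$, at most $-\delta$ when $\bar q=1$, and at most $1$ in between. By (A.1),
$$D_0\le\frac{10\,e^{\tau_1+3}}V-\frac\delta2\,e^{\tau_1-4}=0 .$$

It remains to bound $D_1$. For $\delta\le p\le1-2\delta$, the argument of Case 2 with the two actions interchanged gives $D_1\le0$. For $1-2\delta\le p\le1-\delta$, the expression $(1-\bar q)(\bar q^{N-1}-p)$ is positive only when $p<\bar q<1$, and it is then at most $(1-p)^2$. So $D_1\le10(2\delta)^3/V=O(V^{-4})$. Since $2N/(N-1)\le4$, the proof is complete. □
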